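\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate,dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lo}{\underline{\lambda}_n}
\newcommand{\up}{\overline{\lambda}_n}

\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{4pt}
\centerline{{\Large Honest confidence bands for a monotone baseline hazard}}
\vskip 1mm
\centerline{{\Large in the Cox model and their optimal width}}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

We construct a confidence band for a monotone baseline hazard $\lambda_0$ in the Cox model with conditionally independent censoring. Its simultaneous coverage is guaranteed for every sample size, with no condition on the covariates, on the censoring distribution or on the smoothness of $\lambda_0$. We then determine how narrow such a band can be. Let $\delta_n$, of order $(\log n/n)^{1/3}$, be the half-width suggested by the limit theory for the supremum distance of Grenander-type estimators. Consider an interval where $\lambda_0$ has a continuous nonzero derivative and the at-risk function is continuous and positive. Under moment and nondegeneracy conditions on the covariates, the half-width of our band is asymptotically at most $2^{-2/3}\delta_n$ at each point, and at most $2^{-1/3}\delta_n$ uniformly. Except with a probability that is asymptotically at most its error level, no band that is valid for all monotone hazards improves on the first bound on a set of positive length, or on the second bound. Bands of half-width $\delta_n$ are therefore inefficient.
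\vskip 4mm

\noindent 1. INTRODUCTION

In the proportional hazards model of Cox (1972), the event time $X$ of a subject with covariate vector $Z=z\in\R^d$ has hazard
\[
\lambda(t|z)=\lambda_0(t)\,e^{\beta_0'z},\qquad t>0.
\]
The censoring time $C$ is independent of $X$ given $Z$. The data are $n\geq2$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where $T=\min(X,C)$ and $\Delta$ indicates that the event was observed. We suppose that $\lambda_0\in\M$, where $\M$ is either the class of all nonincreasing or the class of all nondecreasing right-continuous functions from $(0,\infty)$ to $[0,\infty)$ that are integrable near zero. A band is called \emph{honest} at level $1-\alpha$ if it contains the graph of $\lambda_0$ with probability at least $1-\alpha$, whichever $\lambda_0\in\M$ generated the data.

Write $X_{(1)}<\dots<X_{(m)}$ for the observed event times, $X_{(0)}=0$, and $Z_{(k)}$ for the covariate of the subject who fails at $X_{(k)}$. The empirical at-risk function, its mean at $\beta_0$ and the partial likelihood are
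\[
\Phi_n(t;\beta)=\frac1n\sum_{i=1}^n\1_{\{T_i\geq t\}}e^{\beta'Z_i},\qquad \Phi(t)=\E\left[\1_{\{T\geq t\}}e^{\beta_0'Z}\right],\qquad L(\beta)=\prod_{k=1}^m\frac{e^{\beta'Z_{(k)}}}{n\Phi_n(X_{(k)};\beta)}.
\]
Nothing more is needed for coverage. To study the width of a band on an interval $[a,b]$, $0<a<b<\infty$, we use the following assumptions, where $|\cdot|$ is the Euclidean norm.
\begin{itemize}
\item[(A1)] $\E|Z|^2<\infty$, and $\E[e^{\beta_0'Z+\epsilon_0|Z|}]<\infty$ for some $\epsilon_0>0$.
\item[(A2)] There is $t_0$ such that $\p(T\leq t_0,\Delta=1)>0$, $\p(T\geq t_0)>0$, and the law of $Z$ given $T\geq t_0$ is not carried by an affine hyperplane.
\item[(A3)] On an open interval $\mathcal O\supset[a,b]$, the function $\lambda_0$ has a continuous derivative that does not vanish, and $\Phi$ is continuous and positive.
\end{itemize}
The first two assumptions serve to locate $\beta_0$. In (A3), continuity of $\Phi$ means that the censoring time has no atom in $\mathcal O$. We do not require a positive probability of being at risk at the end of the study. The model without covariates is included as the case $d=0$.

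Isotonic estimators of $\lambda_0$ were studied by Lopuha\"a and Nane (2013), and pointwise inference by Nane (2015) and Lopuha\"a and Musta (2018). Durot and Musta (2019a) bounded the moments of the partial likelihood and Breslow estimators with two applications in view. One is the $L_p$-error of the Grenander-type estimator, treated in Durot and Musta (2019b). The other is its supremum distance, as a route to uniform confidence bands. Such bands are the subject of this paper.

In other models there are two main constructions. The first is asymptotic and rests on the Gumbel limit of Durot, Kulikov and Lopuha\"a (2012) for the supremum distance of Grenander-type estimators. With the local variance $\lambda_0/\Phi$ of the Cox model, their normalization corresponds to the half-width
\begin{equation}
\label{eq:delta}
\delta_n(t)=\left(\frac{2\,|\lambda_0'(t)|\,\lambda_0(t)}{\Phi(t)}\,\frac{\log n}{n}\right)^{1/3}.
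\end{equation}
The second inverts many local tests and is honest in finite samples, see Hengartner and Stark (1995) and D\"umbgen (2003). The latter paper, on Gaussian white noise, is the closest to ours. Its band has, to first order, the analogue of \eqref{eq:delta} as half-width at a fixed point. It also shows that the \emph{largest} distance, over an interval, between the function and a boundary of an honest band cannot be smaller. Both constructions thus point to $\delta_n$ as the right half-width.

In the next section we show that it is not. We give an honest band which, under (A1)--(A3), has asymptotic half-width at most $2^{-2/3}\delta_n\approx0.63\,\delta_n$ at each point and at most $2^{-1/3}\delta_n\approx0.79\,\delta_n$ uniformly, and we prove matching lower bounds. The same band attains the bound $\delta_n$ for the largest distance to $\lambda_0$. We know of no earlier finite-sample band for a monotone baseline hazard in the Cox model. As far as we know, the two optimal widths have not been found before for a monotone function in any model.

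The source of the gain is easiest to see for an observation $Y=\theta+\xi$, with $\xi$ standard Gaussian in $\R^N$. The usual simultaneous intervals have centres $Y_k$ and half-length about $\sqrt{2\log N}$. However, $Y/2-\theta=(\xi-\theta)/2$ has the same law as $-Y/2$. So the maximal error of the estimator $Y/2$ can be read from the data, whatever $\theta$ is, and it is about $\frac12\sqrt{2\log N}$ when $\theta$ is small. In our problem $\theta$ is the departure of the hazard from local linearity. Halving the stochastic error multiplies the width of a monotone band by $2^{-2/3}$.

\vskip 3mm

\noindent 2. MAIN RESULTS

We first define the band. For a candidate $(\beta,\lambda)\in\R^d\times\M$, let
\[
A_{\beta,\lambda}(t)=n\int_0^t\Phi_n(s;\beta)\lambda(s)\,\dd s .
\]
Let $q_k$ be the decreasing function that maps the Gamma$(k,1)$ law onto the standard normal law. Put $M=\lceil n^{2/3}\rceil$, $\ell=\lceil\log n\rceil$ and $\tau_j=X_{(jM)}$. For $1\leq j\leq m/M$, we call $(\tau_{j-1},\tau_j]$ the $j$th \emph{block} and define its residual by
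\[
\xi_j=q_M\big(A_{\beta,\lambda}(\tau_j)-A_{\beta,\lambda}(\tau_{j-1})\big).
\]
A \emph{window} of length $D$ is a set $I=\{j+1,\dots,j+D\}$ with $j\geq1$, $1\leq D\leq\ell$ and $j+D\leq m/M$. Its \emph{group} is the number $\lceil j\ell n^{-1/3}\rceil\in\{1,\dots,\ell\}$. We attach two vectors of $\R^D$ to it,
\[
\xi_I=(\xi_{j+i})_{i=1}^D,\qquad \theta_I=\Big(\sqrt M\,\log\lambda\big(\tau_j+i(\tau_j-\tau_{j-1})\big)\Big)_{i=1}^D,
\]
with $\theta_I=0$ if $\lambda$ vanishes at one of these points. Thus $\theta_I$ is the profile of the candidate over the window, as it can be predicted at time $\tau_j$. For $D\geq3$, let $Q$ be the orthogonal projection of $\R^D$ onto the orthogonal complement of the affine sequences. Let $Y_I$ be the maximum of $|Q(\theta_J+\xi_J)|$ over all windows $J$ with the same length and group as $I$.

Given $\alpha\in(0,1)$, put $v=\sqrt{2\log(12\ell^4/\alpha)}$ and let $\varphi$ be the standard normal density on $\R^d$. Define $\Cn$ as the set of candidates that satisfy the following four conditions.
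\begin{itemize}
\item[(C1)] $\int L(x)\varphi(x)\,\dd x\leq 4L(\beta)/\alpha$.
\item[(C2)] $\big|q_{k-i}\big(A_{\beta,\lambda}(X_{(k)})-A_{\beta,\lambda}(X_{(i)})\big)\big|\leq\sqrt{2\log(4n^2/\alpha)}$ for all $0\leq i<k\leq m$.
\item[(C3)] $|\xi_I|\leq\sqrt D+\sqrt{2\log(4\ell n^{1/3}/\alpha)}$ for every window $I$, where $D$ is its length.
\item[(C4)] $|Q\theta_I|+|\xi_I|\leq Y_I+\sqrt D+2v+1$ for every window $I$ of length $D\geq3$ with $Y_I\leq\ell$.
\end{itemize}
The band is
\begin{equation}
\label{eq:band}
\lo(t)=\inf_{(\beta,\lambda)\in\Cn}\lambda(t),\qquad \up(t)=\sup_{(\beta,\lambda)\in\Cn}\lambda(t),
\end{equation}
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

Condition (C1) is the mixture likelihood ratio of Robbins (1970). Conditions (C2) and (C3) are tests on normalized spacings, in the tradition of Hengartner and Stark (1995) and D\"umbgen and Walther (2008). The new ingredient is (C4). It leaves less room for residuals in windows where the candidate is far from affine, unless the data show comparable departures from linearity nearby.

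\begin{theo}
\label{theo:cover}
For all $n\geq2$, $\beta_0\in\R^d$ and $\lambda_0\in\M$, and every law of $(C,Z)$, we have $\p((\beta_0,\lambda_0)\in\Cn)\geq1-\alpha$. In particular,
\[
\p\big(\lo(t)\leq\lambda_0(t)\leq\up(t)\ \text{ for all }t>0\big)\geq1-\alpha .
\]
The same holds conditionally on the covariates and the censoring times.
\end{theo}

We turn to the width. For any band $(\lo,\up)$, we measure the distances of its boundaries to $\lambda_0$ in units of \eqref{eq:delta}:
\[
w_n^+(t)=\frac{\up(t)-\lambda_0(t)}{\delta_n(t)},\qquad w_n^-(t)=\frac{\lambda_0(t)-\lo(t)}{\delta_n(t)} .
\]
In Theorems \ref{theo:upper} and \ref{theo:rough}, $\alpha$ may be fixed or may depend on $n$, provided that $\log(1/\alpha)=o(\log n)$.

\begin{theo}
\label{theo:upper}
Assume (A1)--(A3). Then the band \eqref{eq:band} satisfies
\begin{enumerate}[(i)]
\item $\max\{w_n^+(t),w_n^-(t)\}\leq2^{-2/3}+o_p(1)$ for every $t\in[a,b]$;
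\item $\sup_{t\in[a,b]}\frac12\{w_n^+(t)+w_n^-(t)\}\leq2^{-1/3}+o_p(1)$;
\item $\sup_{t\in[a,b]}\max\{w_n^+(t),w_n^-(t)\}\leq1+o_p(1)$.
\end{enumerate}
\end{theo}

The three constants are optimal, even among bands that are only asymptotically honest and that make use of $\beta_0$ and of the law of $(C,Z)$. Keep these two fixed, and write $\p_\lambda$ for the law of the data when the baseline hazard is $\lambda$.

\begin{theo}
\label{theo:lower}
Assume (A1) and (A3), and let $\alpha\in[0,1)$. Let $(\lo,\up)$ be any sequence of bands, jointly measurable in $t$ and the data, such that
\[
\liminf_{n\to\infty}\ \inf_{\lambda\in\M}\p_\lambda\big(\lo\leq\lambda\leq\up\text{ on }[a,b]\big)\geq1-\alpha .
\]
Then, for every $\epsilon>0$, each of the following events has probability at least $1-\alpha-o(1)$ under $\p_{\lambda_0}$:
\begin{enumerate}[(i)]
\item $\min\{w_n^+(t),w_n^-(t)\}\geq2^{-2/3}-\epsilon$ for all $t\in[a,b]$ outside a set of Lebesgue measure at most $\epsilon$;
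\item $\sup_{t\in[a,b]}\frac12\{w_n^+(t)+w_n^-(t)\}\geq2^{-1/3}-\epsilon$;
\item $\sup_{t\in[a,b]}\max\{w_n^+(t),w_n^-(t)\}\geq1-\epsilon$.
\end{enumerate}
\end{theo}

These lower bounds hold at every $\lambda_0$ satisfying (A3), not only in a worst case. The probability $1-\alpha$ cannot be raised, because a band is allowed to fail with probability $\alpha$. Part (iii) is the Cox model version of the bound of D\"umbgen (2003). Part (i) uses a sparse prior that lies just below the detection boundary of Ingster (1997) and Donoho and Jin (2004).

Take for instance $\alpha=1/\log n$ in \eqref{eq:band}. Then the coverage tends to one, and Theorems \ref{theo:upper} and \ref{theo:lower} with bounded convergence give
\[
\frac{\int_a^b(\up-\lo)\,\dd t}{\int_a^b2\delta_n\,\dd t}\to2^{-2/3},\qquad \sup_{[a,b]}\frac{\up-\lo}{2\delta_n}\to2^{-1/3}
\]
in probability. So one band minimizes, to first order, both the area and the maximal width. These are statements on the scale of $\log n$, and the remainders vanish slowly. We make no claim about the size of the gain in moderate samples, and we do not address the computation of \eqref{eq:band}.

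The next result shows that the band keeps the familiar guarantees when $\lambda_0$ is rough.

\begin{theo}
\label{theo:rough}
Assume (A1) and (A2). Let $\lambda_0\in\M$ be positive on $[a,b]$, let $\Phi(b)>0$, and consider the band \eqref{eq:band}.
\begin{enumerate}[(i)]
\item Uniformly in $t$ and $h\geq(\log n)^2/n$ with $[t-h,t+h]\subset[a,b]$,
\[
\up(t)-\lo(t)\leq|\lambda_0(t+h)-\lambda_0(t-h)|+O_p(1)\sqrt{\frac{\log n}{nh}} .
\]
\item If $t\in(a,b)$ is a continuity point of $\Phi$ at which $\lambda_0$ has a nonzero derivative, then $\max\{w_n^+(t),w_n^-(t)\}\leq1+o_p(1)$.
\end{enumerate}
\end{theo}

By (i), the width is $O_p((\log n/n)^{s/(2s+1)})$ inside intervals where $\lambda_0$ is H\"older of order $s\leq1$, and $O_p(\sqrt{\log n/n})$ inside intervals where it is constant.

Our last statement is the inequality behind (C4). It does not involve the Cox model and may be useful elsewhere. It says that the triangle inequality $|Q(\theta_k+\xi_k)|\leq|Q\theta_k|+|\xi_k|$ can be reversed after taking the maximum over $k$, at a cost that does not depend on the number of terms. Reading the loss of an estimator from the data is a classical way to obtain honest Euclidean balls (Li, 1989). The lemma does this for a maximum.

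\begin{lemma}
\label{lem:gauss}
Let $(\G_k)_{k\geq0}$ be a filtration and $Q$ a nonzero orthogonal projection of $\R^D$. For $k=1,\dots,N$, let $\theta_k\in\R^D$ be $\G_{k-1}$-measurable, and let $\xi_k$ be a $\G_k$-measurable standard Gaussian vector in $\R^D$ that is independent of $\G_{k-1}$. Then, for all $y\geq0$ and $v\geq1$,
\[
\p\Big(\exists k:\ \max_{i\leq k}|Q(\theta_i+\xi_i)|\leq y\ \text{ and }\ |Q\theta_k|+|\xi_k|>y+\sqrt D+2v\Big)\leq3e^{-v^2/2}.
\]
\end{lemma}

\vskip 3mm

\noindent 3. PROOFS

The letters $c$ and $K$ denote positive constants that may change from line to line. We use the Gaussian concentration inequality
\begin{equation}
\label{eq:conc}
\p\big(|\xi|>\sqrt D+x\big)\leq e^{-x^2/2},\qquad x\geq0,\quad \xi\sim N(0,I_D),
\end{equation}
and the bound $\p(|G-k|>\sqrt{2kx}+x)\leq2e^{-x}$ for a Gamma$(k,1)$ variable $G$, see Boucheron, Lugosi and Massart (2013). Conditions (C1)--(C4) are Borel in the data and the candidate, so the functions \eqref{eq:band} are universally measurable. Measurability is understood in this sense. Theorems \ref{theo:upper}--\ref{theo:rough} are proved for nonincreasing hazards. For nondecreasing ones, the roles of the left and the right of the point $t$ are exchanged.

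\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Consider the events
\[
F_k=\{|Q(\theta_k+\xi_k)|>y\},\qquad H_k=F_k^c\cap\big\{|Q\theta_k|+|\xi_k|>y+\sqrt D+2v\big\},
\]
and let $f_k$ and $h_k$ be their conditional probabilities given $\G_{k-1}$. We claim that
\begin{equation}
\label{eq:ratio}
h_k\leq3e^{-v^2/2}f_k .
\end{equation}
Put $x=y-|Q\theta_k|$. Project $Q(\theta_k+\xi_k)$ on the direction of $Q\theta_k$, or on a fixed unit vector in the range of $Q$ if $Q\theta_k=0$. This gives $f_k\geq\p(\zeta>x)$, where $\zeta$ is standard normal and $x$ is held fixed.

If $x\geq0$, then $f_k\geq\p(x<\zeta\leq x+1)\geq(2\pi)^{-1/2}e^{-(x+1)^2/2}$. By \eqref{eq:conc} and $v\geq1$,
\[
h_k\leq e^{-(x+2v)^2/2}\leq e^{-(x+1)^2/2}e^{-v^2/2}\leq\sqrt{2\pi}\,e^{-v^2/2}f_k .
\]
If $x<0$, then $f_k\geq1/2$, and it is enough to see that $h_k\leq e^{-v^2/2}$. For $-v\leq x<0$, this follows from \eqref{eq:conc} because $H_k$ implies $|\xi_k|>\sqrt D+v$. For $x<-v$, we have $h_k\leq1-f_k\leq\p(\zeta\leq-v)\leq e^{-v^2/2}$. This proves \eqref{eq:ratio}.

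Let $B_k=\bigcap_{i<k}F_i^c$, which belongs to $\G_{k-1}$. The event in the lemma is $\bigcup_k(B_k\cap H_k)$, and the events $B_k\cap F_k$ are disjoint. Hence its probability is at most
\[
\sum_k\E[\1_{B_k}h_k]\leq3e^{-v^2/2}\sum_k\p(B_k\cap F_k)\leq3e^{-v^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cover}]
We condition on all $(C_i,Z_i)$ and write $A=A_{\beta_0,\lambda_0}$. The observed events occur with intensity $n\Phi_n(t;\beta_0)\lambda_0(t)$. So the data can be generated from independent standard exponential variables $E_1,E_2,\dots$ as follows. After $k-1$ events, $X_{(k)}$ is the first time at which $A$ reaches $E_1+\dots+E_k$. If there is no such time, there are no more events. Otherwise the failing subject is drawn from the risk set with probabilities proportional to $e^{\beta_0'Z_i}$, using an independent uniform variable. We use this representation in the rest of the paper. The variables
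\[
\xi_j^0=q_M\big(E_{(j-1)M+1}+\dots+E_{jM}\big),\qquad j\geq1,
\]
are independent and standard normal. For $j\leq m/M$ they are the residuals of the candidate $(\beta_0,\lambda_0)$. We show that this candidate violates each condition with probability at most $\alpha/4$.

For $x\in\R^d$, the $k$th factor of $L(x)/L(\beta_0)$ is a likelihood ratio for the draw of the $k$th failing subject. It has mean one given $X_{(k)}$ and the earlier history. Setting the factors with $m<k\leq n$ equal to one, we get $\E[L(x)/L(\beta_0)]=1$. Fubini's theorem and Markov's inequality then give the claim for (C1).

Condition (C2) involves at most $n^2$ of the standard normal variables $q_{k-i}(E_{i+1}+\dots+E_k)$, $0\leq i<k\leq n$. Every window in (C3) has $j\leq n^{1/3}$ and $D\leq\ell$. So the claims for (C2) and (C3) follow from union bounds, the inequality $\p(|\zeta|>x)\leq e^{-x^2/2}$ and \eqref{eq:conc}.

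For (C4), fix a length $D\in\{3,\dots,\ell\}$, a residue modulo $D$, a group and a level $y\in\{1,\dots,\ell\}$. There are at most $\ell^4$ choices. List in increasing order the sets $I=\{j+1,\dots,j+D\}$ for which $j\geq1$ has this residue and this group. These sets are deterministic and disjoint. Put $\theta_I=0$ if there are fewer than $jM$ events. Then $\theta_I$ is determined by the first $jM$ exponential and uniform variables, and $\xi_I^0$ is independent of them. So Lemma \ref{lem:gauss} applies to the list.

Now suppose that (C4) fails at a window $I$, and take $y=\max\{1,\lceil Y_I\rceil\}$. Then $y\leq\ell$ and $Y_I\leq y\leq Y_I+1$. All sets that precede $I$ in its list are windows too, so they enter the maximum $Y_I$. Hence the event of Lemma \ref{lem:gauss} occurs for this list and this level. It follows that (C4) fails with probability at most $3\ell^4e^{-v^2/2}=\alpha/4$.
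\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
There is nothing to prove when $\Cn$ is empty. All remainder terms below are uniform over $(\beta,\lambda)\in\Cn$, and over times, blocks and windows located in a given compact subinterval of $\mathcal O$. Note that $\lambda_0>0$ on $\mathcal O$ by (A3). Put
\[
z_n=\sqrt{\tfrac23\log n},\qquad k_n=z_n^{2/3}.
\]

\emph{Step 1: the regression parameter.} We show that (A1) and (A2) imply, whenever $\Phi(t_1)>0$,
\begin{equation}
\label{eq:beta}
\sup_{t\leq t_1}\left|\frac{\Phi_n(t;\beta)}{\Phi_n(t;\beta_0)}-1\right|=O_p\left(\sqrt{\frac{\log n}{n}}\right).
\end{equation}
Let $S=\log L$. The norm of its gradient is at most $2n\max_i|Z_i|$, which is below $n^2$ with probability tending to one. Integrating in (C1) over the ball of radius $n^{-2}$ around $\beta_0$, we then get
\begin{equation}
\label{eq:level}
S(\beta)\geq S(\beta_0)-K\log n .
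\end{equation}
The score $\nabla S(\beta_0)$ is the sum of the vectors $Z_{(k)}$ centred at their conditional means. Therefore $\E|\nabla S(\beta_0)|^2\leq n\E|Z|^2$.

Minus the Hessian of $S$ at $\beta$ is $\sum_k\Sigma_n(X_{(k)};\beta)$, where $\Sigma_n(t;\beta)$ is the covariance matrix of the $Z_i$ under weights proportional to $\1_{\{T_i\geq t\}}e^{\beta'Z_i}$. For $t\leq t_0$, $|\beta-\beta_0|\leq\epsilon_0$ and $x\in\R^d$,
\[
x'\Sigma_n(t;\beta)x\geq\frac{\min_{y\in\R}\sum_i\1_{\{T_i\geq t_0\}}e^{\beta_0'Z_i-\epsilon_0|Z_i|}(x'Z_i-y)^2}{\sum_ie^{\beta_0'Z_i+\epsilon_0|Z_i|}} .
\]
By (A1) and (A2), the right side converges to a positive definite quadratic form in $x$, and a positive fraction of the subjects have an observed event before $t_0$. Thus, with probability tending to one,
\[
S(\beta)-S(\beta_0)\leq O_p(\sqrt n)\,|\beta-\beta_0|-cn|\beta-\beta_0|^2\qquad\text{for }|\beta-\beta_0|\leq\epsilon_0 .
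\]
Since $S$ is concave, \eqref{eq:level} forces $|\beta-\beta_0|=O_p(\sqrt{\log n/n})$. The gradient of $\Phi_n(t;\cdot)$ is $O_p(1)$ uniformly in $t$ and in $|\beta-\beta_0|\leq\epsilon_0/2$. Moreover $\Phi_n(\cdot;\beta_0)\to\Phi$ uniformly, by the Glivenko--Cantelli theorem. This proves \eqref{eq:beta}.

\emph{Step 2: the residuals.} By \eqref{eq:conc} and a union bound for the first inequality, and by (C3) for the second,
\begin{equation}
\label{eq:balls}
|\xi_I^0|\leq(1+o_p(1))z_n,\qquad|\xi_I|\leq(1+o(1))z_n,
\end{equation}
for all windows of length at most $\sqrt\ell$. This covers the lengths $O(k_n)$ used below.

The first $\lceil n^{1/3}\rceil+1$ consecutive sums of $M$ variables $E_i$ all equal $M(1+o_p(1))$, uniformly, and $A$ has derivative $n\lambda_0\Phi\,(1+o_p(1))$ on compact subintervals of $\mathcal O$. So each such interval is covered by blocks with probability tending to one, and
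\begin{equation}
\label{eq:length}
\tau_j-\tau_{j-1}=\frac{M}{n\lambda_0(\tau_j)\Phi(\tau_j)}\,(1+o_p(1)).
\end{equation}
Let $\bar\lambda_j$ and $\bar\lambda_j^0$ be the averages of $\lambda$ and $\lambda_0$ over the $j$th block with respect to $\Phi_n(s;\beta_0)\,\dd s$. Put
\[
\mu_j=\sqrt M\log\bar\lambda_j,\qquad\mu_j^0=\sqrt M\log\bar\lambda_j^0,\qquad u_j=\mu_j-\mu_j^0 .
\]
By Cram\'er's theorem (Petrov, 1975, Chapter VIII), both tails of a standardized Gamma$(M,1)$ variable at $x$ are $1+o(1)$ times the normal tail, uniformly for $0\leq x\leq\log M$. Hence $q_M(G)=-\sqrt M\log(G/M)+o(1)$, uniformly over all $G$ with $|q_M(G)|\leq2z_n$. By \eqref{eq:beta}, the ratio of the increments of $A_{\beta,\lambda}$ and $A$ over the $j$th block is $(1+o_p(M^{-1/2}))\bar\lambda_j/\bar\lambda_j^0$. Together with \eqref{eq:balls}, this gives $\xi_j=\xi_j^0-u_j+o_p(1)$. For windows of length $O(k_n)$ we obtain
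\begin{equation}
\label{eq:resid}
|\xi_I-(\xi_I^0-u_I)|=o_p(z_n),\qquad|u_I|\leq(2+o_p(1))z_n .
\end{equation}

\emph{Step 3: from blocks to points.} Let $j(t)$ be the index of the block that contains $t$, and let
\[
s=s(t)=\frac{|\lambda_0'(t)|}{\lambda_0(t)^2\Phi(t)} .
\]
Since $M^{3/2}/n\to1$, it follows from \eqref{eq:length} and (A3) that
\begin{equation}
\label{eq:linear}
\mu^0_{j(t)+i}=\sqrt M\log\lambda_0(t)-si+o_p(k_n)\qquad\text{uniformly for }|i|=O(k_n).
\end{equation}
Choose $\kappa_0$ such that $s^2\kappa_0^3/3\geq5$ on the compact interval under consideration, and put $p=\lceil\kappa_0k_n\rceil$. For a vector $x$ indexed by blocks, let $x^L$ be the vector that keeps the coordinates $j(t)-p,\dots,j(t)-1$ and sets the others to zero. Define $x^R$ in the same way with $j(t)+1,\dots,j(t)+p$.

Put $\eta=k_n^{-1}\sqrt M\log(\lambda(t)/\lambda_0(t))$. As $\lambda$ is nonincreasing, \eqref{eq:linear} gives
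\[
u_{j(t)-i}\geq\eta k_n-si-o_p(k_n),\qquad u_{j(t)+i}\leq\eta k_n+si+o_p(k_n),\qquad1\leq i\leq p .
\]
Let $\eta_+$ and $\eta_-$ be the positive and negative parts of $\eta$. We sum the squares, compare with an integral and use $k_n^3=z_n^2$. This yields
\[
\frac{|u^L|^2}{z_n^2}\geq\frac{\min(\eta_+,s\kappa_0)^3}{3s}-o_p(1),\qquad\frac{|u^R|^2}{z_n^2}\geq\frac{\min(\eta_-,s\kappa_0)^3}{3s}-o_p(1).
\]
The left sides are at most $4+o_p(1)$ by \eqref{eq:resid}. By the choice of $\kappa_0$, we have $|\eta|<s\kappa_0$ with probability tending to one. In particular
\begin{equation}
\label{eq:crude}
\sqrt M\,\big|\log\lambda(t)-\log\lambda_0(t)\big|=O_p(k_n),
\end{equation}
and $\lambda(t)-\lambda_0(t)=\lambda_0(t)M^{-1/2}k_n\eta\,(1+o_p(1))$. On the other hand, \eqref{eq:delta} can be written as $\delta_n(t)=\lambda_0(t)M^{-1/2}k_n(3s)^{1/3}(1+o(1))$. Therefore
\begin{equation}
\label{eq:point}
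-\left(\frac{|u^R|}{z_n}\right)^{2/3}-o_p(1)\leq\frac{\lambda(t)-\lambda_0(t)}{\delta_n(t)}\leq\left(\frac{|u^L|}{z_n}\right)^{2/3}+o_p(1).
\end{equation}

\emph{Step 4: the meaning of (C4).} Fix $\kappa\geq\kappa_0$, let $D=2\lceil\kappa k_n\rceil+1$, and consider a window $I=\{j+1,\dots,j+D\}$. By \eqref{eq:length}, the blocks $j-D,\dots,j+2D$ have the same length up to factors $1+o_p(1)$. So there is an integer $r\geq1$, $r=o_p(k_n)$, such that the point $\tau_j+i(\tau_j-\tau_{j-1})$ lies after block $j+i-r$ and before block $j+i+r$, for all $i\leq D$.

By monotonicity, the $i$th coordinates of $\theta_I$ and of $\mu_I$ both lie in $[\mu_{j+i+r},\mu_{j+i-r}]$. Let $\omega=\mu_{j+1-r}-\mu_{j+D+r}$. Each of these $D$ intervals has length at most $\omega$, and their lengths add up to at most $2r\omega$. Moreover $\omega=O_p(k_n)$ by \eqref{eq:linear} and \eqref{eq:crude}. Hence
\[
|\theta_I-\mu_I|^2\leq2r\omega^2=o_p(z_n^2).
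\]
Since $Q$ annihilates affine sequences, \eqref{eq:linear} also gives $|Q\mu_I^0|=o_p(k_n\sqrt D)=o_p(z_n)$. With \eqref{eq:resid}, we get
\begin{equation}
\label{eq:theta}
|Q\theta_I-Qu_I|=o_p(z_n),\qquad|Q(\theta_I+\xi_I)-Q\xi_I^0|=o_p(z_n).
\end{equation}
From now on, let $t\in[a,b]$ and let $I$ be the window of length $D$ centred at $j(t)$. By \eqref{eq:length}, the windows of the same length and group lie within time $O_p(1/\ell)$ of $t$, so \eqref{eq:theta} applies to all of them. Then \eqref{eq:balls} shows that $Y_I\leq(1+o_p(1))z_n$, which is smaller than $\ell$ with probability tending to one. Also $\sqrt D+2v+1=o(z_n)$. Put
\[
U=Qu_I/z_n,\qquad V=Q\xi_I^0/z_n .
\]
From (C4), \eqref{eq:resid}, \eqref{eq:theta} and $|Q\xi_I|\leq|\xi_I|$, we conclude that
\begin{equation}
\label{eq:ellipse}
|U|+|U-V|\leq1+o_p(1).
\end{equation}
The vector $V$ does not depend on the candidate.

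\emph{Step 5: conclusion.} The diagonal entries of the projection onto the affine sequences are at most $4/D$. So every coordinate of $u_I-Qu_I$ is at most $2|u_I|/\sqrt D$ in absolute value. Given $\epsilon>0$, choose $\kappa$ so large that $5\sqrt{p/D}\leq\epsilon$ for large $n$. Then \eqref{eq:resid} and \eqref{eq:point} give
\begin{equation}
\label{eq:final}
-(|U^R|+\epsilon)^{2/3}-o_p(1)\leq\frac{\lambda(t)-\lambda_0(t)}{\delta_n(t)}\leq(|U^L|+\epsilon)^{2/3}+o_p(1).
\end{equation}
By \eqref{eq:ellipse}, $|U|\leq1+o_p(1)$ uniformly in $t$. As $\epsilon$ is arbitrary, this proves (iii).

Next fix $t$. The number of events before $t$ is binomial, with standard deviation at most $\sqrt n=o(M)$. So, with probability tending to one, $j(t)$ differs by at most one from a deterministic integer, and $I$ lies in a deterministic set of $D+2$ indices. Therefore
\begin{equation}
\label{eq:typical}
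|\xi_I^0|=O_p(\sqrt D)=o_p(z_n).
\end{equation}
Now \eqref{eq:ellipse} gives $|U|\leq\frac12+o_p(1)$, and \eqref{eq:final} proves (i).

Finally, take two candidates with hazards $\lambda,\tilde\lambda$ and vectors $U,\tilde U$. Choose unit vectors $e=e^L$ and $\tilde e=\tilde e^R$ with $e'U=|U^L|$ and $\tilde e'\tilde U=|\tilde U^R|$. They are orthogonal, so $f=(e+\tilde e)/\sqrt2$ and $g=(e-\tilde e)/\sqrt2$ are unit vectors. By \eqref{eq:ellipse},
\[
\sqrt2\,\big(|U^L|+|\tilde U^R|\big)=\big\{f'U+g'(U-V)\big\}+\big\{f'\tilde U-g'(\tilde U-V)\big\}\leq2+o_p(1).
\]
By \eqref{eq:final} and the concavity of $x\mapsto x^{2/3}$,
\[
\frac{\lambda(t)-\tilde\lambda(t)}{2\delta_n(t)}\leq\big(2^{-1/2}+\epsilon\big)^{2/3}+o_p(1),
\]
uniformly in $t\in[a,b]$ and in the two candidates. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
We may assume that $\epsilon<1/2$. Unless stated otherwise, probabilities refer to $\p_{\lambda_0}$.

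\emph{Step 1: local alternatives.} For $t\in(a,b)$ and $x=(x_1,x_2)\in[0,1]^2$, define
\[
\lambda_{t,x}(s)=\begin{cases}\max\{\lambda_0(s),\ \lambda_0(t)+x_1\delta_n(t)\},&s<t,\\ \min\{\lambda_0(s),\ \lambda_0(t)-x_2\delta_n(t)\},&s\geq t.\end{cases}
\]
For large $n$ this function belongs to $\M$. It differs from $\lambda_0$ only within distance $K\rho_n$ of $t$, where $\rho_n=(\log n/n)^{1/3}$.

Divide $[a,b]$ into $N=\lfloor n^{1/3}/\log n\rfloor$ cells of equal length. The \emph{core} of a cell is the set of its points at distance more than $K\rho_n$ from both ends. The cores cover $[a,b]$ up to a set of measure $o(1)$. If $\lambda_0$ is modified as above in several cells, at one point of the core of each, the result is still in $\M$.

Put $f=\lambda_{t,x}/\lambda_0-1$ and $\gamma=x_1^3+x_2^3$. Then $\sup|f|=O(\rho_n)$. Since $\log N\sim\frac13\log n$, we have uniformly in $t$
\begin{equation}
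\label{eq:energy}
n\int f^2\lambda_0\Phi\,\dd s=(\gamma+o(1))\frac{n\Phi(t)\delta_n(t)^3}{3|\lambda_0'(t)|\lambda_0(t)}=(2\gamma+o(1))\log N .
\end{equation}
Let $\mathcal N$ be the process that counts the observed events. Its compensator is $A$. The likelihood ratio of $\lambda_{t,x}$ with respect to $\lambda_0$ is
\[
W_{t,x}=\exp\Big\{\int\log(1+f)\,\dd\mathcal N-\int f\,\dd A\Big\}.
\]
When several cells are modified, the likelihood ratio is the product of the corresponding factors.

Choose $\epsilon_n\to0$ so slowly that the predictable process $\chi(s)=\1_{\{\Phi_n(s;\beta_0)\leq(1+\epsilon_n)\Phi(s)\}}$ equals one on $[a,b]$ with probability tending to one. Define $W^*_{t,x}$ like $W_{t,x}$, with $f\chi$ in place of $f$. On that event, $W^*_{t,x}=W_{t,x}$ for all $t$ in the cores and all $x$.

Let $\F_{k-1}$ be the history up to the left end of the $k$th cell, and let $t$ be in the core of that cell. For $1<p\leq2$, the variable $(W^*_{t,x})^p$ is the exponential martingale associated with $(1+f\chi)^p-1$, multiplied by $\exp\int\{(1+f\chi)^p-1-pf\chi\}\,\dd A$. The intensity is bounded where $f\chi\neq0$, so these exponential martingales have conditional mean one. By \eqref{eq:energy},
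\begin{equation}
\label{eq:moments}
\E[W^*_{t,x}\,|\,\F_{k-1}]=1,\qquad\E[(W^*_{t,x})^p\,|\,\F_{k-1}]\leq N^{p(p-1)\gamma+o(1)} .
\end{equation}
Moreover, $\log W^*_{t,x}$ is the sum of $\int\log(1+f\chi)\,\dd(\mathcal N-A)$, which is centred with variance $O(\log N)$, and of a term that is at least $-(\gamma+o(1))\log N$. Hence, for every $\gamma'>\gamma$,
\begin{equation}
\label{eq:small}
\sup_t\p\big(W^*_{t,x}<N^{-\gamma'}\big)\to0 .
\end{equation}

We will draw $\lambda$ from priors under which the points $t$ have densities. Given the data they still have densities. So they are almost surely Lebesgue points of $\arctan\lo$ and $\arctan\up$. If the band contains $\lambda$, we can then average on each side of $t$ to get $\up(t)\geq\lambda(t-)$ and $\lo(t)\leq\lambda(t+)$. In other words, coverage implies almost surely that every modification $(t,x)$ that was made satisfies
\begin{equation}
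\label{eq:wide}
w_n^+(t)\geq x_1\qquad\text{and}\qquad w_n^-(t)\geq x_2 .
\end{equation}
Under any such prior, the probability of coverage is at least $1-\alpha-o(1)$.

\emph{Step 2: one modified cell.} This step follows the argument of D\"umbgen and Spokoiny (2001). Take $x_1=x_2=2^{-1/3}-\epsilon$ for (ii), and $x=(1-\epsilon,0)$ for (iii). In both cases $\gamma<1$. Choose one cell uniformly, and $t$ uniformly in its core.

Let $\bar W_k$ and $\bar W_k^*$ be the averages of $W_{t,x}$ and $W^*_{t,x}$ over the $k$th core. The marginal law of the data has density $N^{-1}\sum_k\bar W_k$ with respect to $\p_{\lambda_0}$. The variables $\bar W_k^*-1$ are martingale differences. Choose $p\in(1,2]$ with $p\gamma<1$. By the inequality of von Bahr and Esseen (1965), Jensen's inequality and \eqref{eq:moments},
\[
\E\Big|\frac1N\sum_k(\bar W_k^*-1)\Big|^p\leq\frac{2}{N^p}\sum_k\E|\bar W_k^*-1|^p\leq KN^{-(p-1)(1-p\gamma)+o(1)}\to0 .
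\]
So the density tends to one in probability. By Scheff\'e's lemma, the total variation distance between the marginal law and $\p_{\lambda_0}$ tends to zero. Under the marginal law, \eqref{eq:wide} holds for some $t\in[a,b]$ with probability at least $1-\alpha-o(1)$. The same is thus true under $\p_{\lambda_0}$, which proves (ii) and (iii).

\emph{Step 3: many modified cells.} Let $x_0=2^{-2/3}-\epsilon$, so that $\gamma=x_0^3<1/4$, and fix $\gamma'\in(\gamma,1/4)$. Modify the cells independently, each with probability $\pi_n=N^{-3/4}$. In a modified cell, take $t$ uniform in the core, and $x$ equal to $(x_0,0)$ or $(0,x_0)$ with equal probabilities. Let $\bar W_k$ and $\bar W^*_k$ now denote averages over this law of $(t,x)$.

The marginal density of the data is $\prod_k(1-\pi_n+\pi_n\bar W_k)$. Its starred version has mean one and, by \eqref{eq:moments} with $p=2$, second moment at most
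\[
\big(1+\pi_n^2N^{2\gamma+o(1)}\big)^N\leq\exp\big(N^{2\gamma-1/2+o(1)}\big)\to1 .
\]
So again the marginal law approaches $\p_{\lambda_0}$ in total variation. The same moment bound and Markov's inequality show that $\max_k\pi_n\bar W_k\leq1$ with probability tending to one.

Let $\nu_n$ be the Lebesgue measure of the set of $t\in[a,b]$ where $\min\{w_n^+(t),w_n^-(t)\}<x_0$. At each such $t$, \eqref{eq:wide} fails for at least one of the two values of $x$. Let $R_k$ be the average, over $(t,x)$ in the $k$th cell, of $W_{t,x}$ times the indicator that \eqref{eq:wide} fails. By \eqref{eq:small} and Fubini's theorem, the points of the cores at which $W_{t,x}<N^{-\gamma'}$ for one of the two values of $x$ form a set of measure $o_p(1)$. Therefore
\[
\sum_kR_k\geq\frac{N^{1-\gamma'}}{2(b-a)}\,\big(\nu_n-o_p(1)\big).
\]
Both the prior and the likelihood factorize over the cells, so the cells are independent given the data. When $\max_k\pi_n\bar W_k\leq1$, the posterior probability of coverage is thus at most
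\[
\prod_k\left(1-\frac{\pi_nR_k}{1-\pi_n+\pi_n\bar W_k}\right)\leq\exp\left\{-\frac{N^{1/4-\gamma'}}{4(b-a)}\big(\nu_n-o_p(1)\big)\right\}.
\]
On the event $\{\nu_n>\epsilon\}$, this tends to zero in probability, under $\p_{\lambda_0}$ and hence under the marginal law. Taking expectations under the marginal law gives
\[
1-\alpha-o(1)\leq\p_{\lambda_0}(\nu_n\leq\epsilon)+o(1),
\]
which is (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:rough}]
(i) Let $G$ be the increment of $A_{\beta,\lambda}$ between two event times whose ranks differ by $k$. By (C2), both tails of the Gamma$(k,1)$ law at $G$ are at least $n^{-K}$. The Gamma tail bound then gives
\begin{equation}
\label{eq:gamma}
|G-k|\leq K\big(\sqrt{k\log n}+\log n\big).
\end{equation}
With probability tending to one, \eqref{eq:gamma} also holds for all sums of $k$ consecutive terms of $E_1,\dots,E_{n+1}$, and the increment of $A$ over $[t-h,t]$ is at least $cnh\geq c(\log n)^2$. If this interval contains $k+1$ events, that increment is at most a sum of $k+2$ consecutive $E_i$. Hence $k\geq cnh$.

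Let $J$ be the interval between the first and the last of these events. By monotonicity and \eqref{eq:gamma},
\begin{align*}
n\lambda(t)\int_J\Phi_n(s;\beta)\,\dd s&\leq k\Big(1+K\sqrt{\log n/(nh)}\Big),\\
n\lambda_0(t-h)\int_J\Phi_n(s;\beta_0)\,\dd s&\geq k\Big(1-K\sqrt{\log n/(nh)}\Big).
\end{align*}
By \eqref{eq:beta}, it follows that $\lambda(t)\leq\lambda_0(t-h)+O_p(1)\sqrt{\log n/(nh)}$. The same argument on $[t,t+h]$ gives $\lambda(t)\geq\lambda_0(t+h)-O_p(1)\sqrt{\log n/(nh)}$. Both bounds are uniform in $t$, $h$ and the candidate.

(ii) Apply Steps 2 and 3 of the proof of Theorem \ref{theo:upper} to the single point $t$ and the blocks within $O(k_n)$ of $j(t)$. These blocks shrink to $t$. So \eqref{eq:length} and \eqref{eq:linear} need only the continuity of $\Phi$ and the differentiability of $\lambda_0$ at $t$, and \eqref{eq:point} remains true at $t$.

Let $I$ be the window of length $2p+1$ centred at $j(t)$. The argument for \eqref{eq:typical} gives $|\xi_I^0|=o_p(z_n)$. By \eqref{eq:balls} and \eqref{eq:resid}, $|u_I|\leq(1+o_p(1))z_n$. The claim now follows from \eqref{eq:point}.
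\end{proof}

\noindent BIBLIOGRAPHY
\vskip 2mm

\noindent Boucheron, S., Lugosi, G. and Massart, P. (2013), Concentration inequalities: a nonasymptotic theory of independence. Oxford University Press, Oxford.
\vskip 2mm
\noindent Cox, D. R. (1972), Regression models and life-tables. {\it J. Roy. Statist. Soc. Ser. B}, {\bf 34}, 187--220.
\vskip 2mm
\noindent Donoho, D. and Jin, J. (2004), Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.}, {\bf 32.3}, 962--994.
\vskip 2mm
\noindent D\"umbgen, L. (2003), Optimal confidence bands for shape-restricted curves. {\it Bernoulli}, {\bf 9.3}, 423--449.
\vskip 2mm
\noindent D\"umbgen, L. and Spokoiny, V. G. (2001), Multiscale testing of qualitative hypotheses. {\it Ann. Statist.}, {\bf 29.1}, 124--152.
\vskip 2mm
\noindent D\"umbgen, L. and Walther, G. (2008), Multiscale inference about a density. {\it Ann. Statist.}, {\bf 36.4}, 1758--1785.
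\vskip 2mm
\noindent Durot, C., Kulikov, V. N. and Lopuha\"a, H. P. (2012), The limit distribution of the $L_\infty$-error of Grenander-type estimators. {\it Ann. Statist.}, {\bf 40.3}, 1578--1608.
\vskip 2mm
\noindent Durot, C. and Musta, E. (2019a), Results on standard estimators in the Cox model. arXiv:1908.07456.
\vskip 2mm
\noindent Durot, C. and Musta, E. (2019b), On the $L_p$ error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.
\vskip 2mm
\noindent Hengartner, N. W. and Stark, P. B. (1995), Finite-sample confidence envelopes for shape-restricted densities. {\it Ann. Statist.}, {\bf 23.2}, 525--550.
\vskip 2mm
\noindent Ingster, Yu. I. (1997), Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.}, {\bf 6.1}, 47--69.
\vskip 2mm
\noindent Li, K.-C. (1989), Honest confidence regions for nonparametric regression. {\it Ann. Statist.}, {\bf 17.3}, 1001--1008.
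\vskip 2mm
\noindent Lopuha\"a, H. P. and Musta, E. (2018), Smoothed isotonic estimators of a monotone baseline hazard in the Cox model. {\it Scand. J. Stat.}, {\bf 45.3}, 753--791.
\vskip 2mm
\noindent Lopuha\"a, H. P. and Nane, G. F. (2013), Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. {\it Scand. J. Stat.}, {\bf 40.3}, 619--646.
\vskip 2mm
\noindent Nane, G. F. (2015), A likelihood ratio test for monotone baseline hazard functions in the Cox model. {\it Statist. Sinica}, {\bf 25}, 1163--1184.
\vskip 2mm
\noindent Petrov, V. V. (1975), Sums of independent random variables. Springer-Verlag, Berlin.
\vskip 2mm
\noindent Robbins, H. (1970), Statistical methods related to the law of the iterated logarithm. {\it Ann. Math. Statist.}, {\bf 41.5}, 1397--1409.
\vskip 2mm
\noindent von Bahr, B. and Esseen, C.-G. (1965), Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. {\it Ann. Math. Statist.}, {\bf 36.1}, 299--303.
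\end{document}
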